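# The Depth–Size Trade-off for Universal Equivariant Multilayer Perceptrons

Claude

*Autonomous unpublished manuscript*

## Abstract

An equivariant multilayer perceptron (MLP) is universal if its group acts regularly on its single hidden layer. For a group permuting $n$ inputs, this layer has up to $n!$ units per channel. We determine how much of this cost can be traded for depth. Let $\rho$ solve $\rho^{\rho^{\cdots^{\rho}}}=n$, with $L\ge2$ copies of $\rho$. Every permutation group of degree $n$ has a universal invariant MLP with $L$ hidden layers of at most $(\rho+O(1))^n$ units per channel. The alternating group needs $(\rho-o(1))^n$, whatever its action on the hidden layers. Both bounds are uniform in $L$, and equivariant outputs cost only a factor equal to the output size. In particular, a second hidden layer lowers the worst case from $n!$ to $((1+o(1))\ln n/\ln\ln n)^n$.

## 1. Introduction

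Parameter sharing makes an MLP equivariant to a finite group $G$, once an action of $G$ on each hidden layer is chosen. This choice decides whether adding channels is enough to approximate every continuous equivariant function. It also fixes the cost of one channel. We ask how small that cost can be at a given depth.

Ravanbakhsh (2020), building on the symmetrization argument of Yarotsky (2018), proved that one regular hidden layer is sufficient. Such a layer has $|G|$ units per channel. Maron et al. (2019) proved universal invariance for deep networks with tensors of order $n(n-1)/2$, and showed that order at most $(n-2)/2$ fails for the alternating group. Their lower bound concerns tensor layers only. Layers of size $n$ suffice for the symmetric group (Zaheer et al., 2017; Segol & Lipman, 2020), but not for all 2-closed groups (Pál, 2026). Pacini et al. (2025a) characterized the functions that shallow invariant networks approximate. Pacini et al. (2025b) showed that deep networks are universal up to their power of separation, which leaves open how large the layers must be to attain full separation. We know of no published worst-case bound substantially below $n!$ at a fixed depth.

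A related literature measures symmetric circuits by their largest orbit. Dawar & Wilsenach (2021) prove exponential lower bounds in this model, and Dawar et al. (2026) prove depth hierarchies for matrix-symmetric circuits. These arguments attach a small set of indices to each gate, which requires orbits of size below $2^n$. At fixed depth our orbits are much larger.

### 1.1 Summary of Results

Let $s_L(G)$ be the least $s$ such that some universal $G$-invariant architecture has $L$ hidden layers, each with at most $s$ units per channel. As in the regular-layer theorem, the number of channels may depend on the target function and the accuracy. Put $s_L(n)=\max_{G\le S_n}s_L(G)$. Define $\rho=\rho_L(n)>1$ by

$$t_0=1,\qquad t_{j+1}=\rho^{\,t_j},\qquad t_L=n. \tag{1}$$

**Main Theorem.** *For every $G\le S_n$ we have $s_1(G)=|G|$. There are an absolute constant $c_0$ and a sequence $\varepsilon_n\to0$ such that, for all $n,L\ge2$,*

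$$\rho_L(n)-\varepsilon_n\;\le\;s_L(A_n)^{1/n}\;\le\;s_L(n)^{1/n}\;\le\;\rho_L(n)+c_0 .$$

*For equivariant maps with any output $G$-set $Y$, hidden layers of size at most $|Y|(\rho_L(n)+c_0)^n$ suffice.*

| Hidden layers | Worst-case size per channel |
|---|---|
| $1$ | $n!$ |
| $2$ | $\big((1+o(1))\ln n/\ln\ln n\big)^n$ |
| $3$ | $\big((1+o(1))\ln\ln n/\ln\ln\ln n\big)^n$ |
| at least $\log^* n$ | $2^{\Theta(n)}$ |

Section 3 extends the regular-layer theorem to every depth and proves its converse. It also shows that the optimal worst-case tensor order is exactly $\lfloor n/2\rfloor$. Section 4 decomposes arbitrary permutation groups, and Section 5 uses this to prove both bounds. The constant $c_0$ is large and has not been optimized. Where $\rho_L(n)$ is bounded, we do not determine the exact base of the exponential.

## 2. Preliminaries

Throughout, $n\ge2$ and $G\le S_n$ acts on $[n]=\{1,\dots,n\}$. For $B\subseteq[n]$, we write $G[B]$ for the subgroup that fixes every point *outside* $B$. Such subgroups for disjoint sets generate their direct product. We write $G^\Omega$ for the group induced on an invariant set $\Omega$, and $G_h$ for the stabilizer of $h$. The *support* of a group or permutation is the set of points it moves.

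### 2.1 Invariant and Equivariant MLPs

An *architecture* consists of finite hidden $G$-sets $X_1,\dots,X_L$, the input set $X_0=[n]$, and a finite nonempty output $G$-set $X_{L+1}=Y$. The *size* of layer $\ell$ is $|X_\ell|$. At a unit $h\in X_\ell$ and a channel $c$, the pre-activation and activation are

$$z_{h,c}=b_c(h)+\sum_{c'}\sum_{h'\in X_{\ell-1}}W_{c,c'}(h,h')f_{h',c'},\qquad f_{h,c}=\sigma(z_{h,c}).$$

The parameters satisfy $W_{c,c'}(gh,gh')=W_{c,c'}(h,h')$ and $b_c(gh)=b_c(h)$ for $g\in G$. The input activations are the coordinates $x_i$, and the output is the pre-activation on $Y$. The invariant case is $|Y|=1$.

We take $\sigma$ continuous and not a polynomial. By Leshno et al. (1993), the functions $\sigma(\langle w,\cdot\rangle+b)$ then span a dense subspace of $C(\mathbb R^k)$, for every $k$. All closures refer to uniform convergence on compact sets. An architecture is *universal* if its networks, with arbitrarily many channels, are dense in the continuous equivariant maps $\mathbb R^n\to\mathbb R^Y$.

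### 2.2 Averaging over Stabilizers

An element $g$ acts on functions by substituting $x_{g(i)}$ for $x_i$. Parameter sharing gives $gf_{h,c}=f_{gh,c}$, and likewise for $z_{h,c}$. For a subgroup $H$, let $R_Hf=|H|^{-1}\sum_{g\in H}gf$.

Fix an architecture. Let $Z_h$ be the closure of the set of all pre-activations obtainable at $h$. Networks can run side by side in separate channels, so $Z_h$ is a vector space containing the constants. Let $F_h$ be the closed span of the activations obtainable at $h$.

**Lemma 2.1.**

1. *If $h'$ lies in the layer preceding $h$, then $R_{G_h}F_{h'}\subseteq Z_h$.*
2. *If $h$ is hidden, then $F_h$ contains every finite product of elements of $Z_h$.*
3. *The architecture is universal if, for one $y$ in each orbit of $Y$, the space $Z_y$ contains $R_{G_y}\mu$ for every monomial $\mu$.*

*Proof.* (1) Use the indicator of the orbit of $(h,h')$ as the weight matrix. At $h$ it produces $\sum_{h''\in G_hh'}f_{h'',c}$, a positive multiple of $R_{G_h}f_{h',c}$. Now take linear combinations and limits.

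(2) If $z_1,\dots,z_k$ are obtainable at $h$, then $\sigma(\sum_j w_jz_j+b)\in F_h$. Approximate multiplication on $\mathbb R^k$ by the theorem of Leshno et al., and then pass to limits in the $z_j$.

(3) Polynomials are dense, so $Z_y$ contains all continuous $G_y$-invariant functions. An equivariant map $\psi$ satisfies $\psi_{gy}=g\psi_y$, and so does every network. It therefore suffices to approximate the $G_y$-invariant function $\psi_y$ on $G$-invariant compact sets. Different output orbits can use separate channels. ∎

## 3. Universality Results

A regular layer averages over the whole group at once. We instead average in stages along subgroups, an idea familiar from fast Fourier transforms on groups (Clausen, 1989). Between stages, the nonlinearity multiplies functions of disjoint sets of inputs.

A *chain* is a sequence $P_0,\dots,P_L$ of partitions of $[n]$, each refining or equal to the next, where $P_0$ consists of singletons and $P_L=\{[n]\}$. The *children* of $B\in P_\ell$ are the parts of $P_{\ell-1}$ inside $B$. For $K\le S_n$, $\ell\ge1$ and $B\in P_\ell$, put

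$$K_{\ell,B}=K[B^c]\times\prod_{B'\text{ child of }B}K[B'].$$

**Theorem 3.1.** *For one $y$ in each orbit of $Y$, choose a chain and let $K=G_y$. Suppose that for each such $y$, each $1\le\ell\le L$ and each $B\in P_\ell$, the layer $X_\ell$ has a unit with stabilizer $K_{\ell,B}$. Then the architecture is universal.*

*Proof.* Fix $y$ and a monomial $\mu$. Let $\mu_B$ be the factor of $\mu$ in the variables indexed by $B$, and let $\nu_B=R_{K[B]}\mu_B$. For $B\in P_\ell$ set

$$f_{\ell,B}=\prod_{B'}\nu_{B'}=R_{\prod_{B'}K[B']}\,\mu_B,$$

where $B'$ runs over the children of $B$. This function involves only the variables in $B$. Since $\prod_{B'} K[B']\le K[B]$, we have $R_{K[B]}f_{\ell,B}=\nu_B$.

We show by induction that $f_{\ell,B}\in F_h$ at the unit $h\in X_\ell$ with stabilizer $K_{\ell,B}$. For $\ell=1$ the stabilizer fixes $B$ pointwise. By Lemma 2.1, $x_i\in Z_h$ for $i\in B$, and hence $f_{1,B}=\mu_B\in F_h$.

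For $\ell>1$, take a child $B'$. The group $K_{\ell,B}$ is the direct product of $K[B']$ and a group fixing $B'$ pointwise. So $Z_h$ contains $R_{K_{\ell,B}}f_{\ell-1,B'}=\nu_{B'}$, and $F_h$ contains the product of these functions.

Finally, $Z_y$ contains $R_Kf_{L,[n]}=R_K\mu$, and Lemma 2.1(3) applies. ∎

For $L=1$ the only required stabilizer is trivial, which recovers Theorems 3.1 and 3.2 of Ravanbakhsh (2020). The proof is unchanged if each $x_i$ is a vector of input channels.

### 3.1 A Single Hidden Layer

Without more depth, no saving is possible for any group. The argument below is a finite-difference version of the differential obstruction of Pacini et al. (2025a).

**Proposition 3.2.** *An architecture with one hidden layer is universal if and only if $X_1$ has a regular orbit. Hence $s_1(G)=|G|$.*

*Proof.* Sufficiency is the case $L=1$ above. Suppose every hidden unit has a nontrivial stabilizer. Its weight vectors are constant on the orbits of this stabilizer, so each has two equal entries. Put $\Delta_{ij}f(x)=f(x+e_i-e_j)-f(x)$. These operators commute, and $\Delta=\prod_{i<j}\Delta_{ij}$ annihilates every output coordinate of every network. It therefore annihilates their limits.

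Let $v$ have distinct entries, and consider the invariant function $\psi(x)=\sum_{g\in G}e^{\langle gv,x\rangle}$. The operator $\Delta$ multiplies each of these linearly independent exponentials by a nonzero scalar. Thus $\Delta\psi\ne0$, and the equivariant map with all coordinates equal to $\psi$ cannot be approximated. ∎

### 3.2 High-Order Hidden Layers

A layer has *order* $D$ if it equals $[n]^D$. By Proposition 3.2, a single such layer is universal exactly when some $D$-tuple has trivial stabilizer. In the worst case this requires $D=n-1$. A second layer halves the order.

**Proposition 3.3.** *Let $Y$ be a point or $[n]$. For every $G\le S_n$, two hidden layers of orders $D_1,D_2\ge1$ are universal whenever $D_1+D_2\ge n-1$.*

*Proof.* Fix $y\in Y$. Write $[n]=B_1\sqcup B_2\sqcup\{i\}$ with $|B_j|\le D_j$ and $B_2\neq\emptyset$, and with $y\in B_2$ if $Y=[n]$. Let $p_k=\sum_jx_j^k$ for $k\ge0$. Since $x_i^k=p_k-\sum_{j\ne i}x_j^k$, the polynomials are spanned by products $p_k\mu_1\mu_2$, where $\mu_j$ is a monomial in the variables of $B_j$.

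Let $h\in[n]^{D_2}$ list $B_2$, with repetitions if needed, and let $H=G_h\le G_y$. By Lemma 2.1, each monomial in at most $D_1$ variables belongs to $F_{h'}$ for some first-layer unit $h'$. Hence $Z_h$ contains $R_H\mu_1$, the sum $p_k=\sum_jR_Hx_j^k$, and $x_j$ for $j\in B_2$. So $F_h$ contains $p_k\mu_2R_H\mu_1=R_H(p_k\mu_1\mu_2)$, and $Z_y$ contains $R_{G_y}(p_k\mu_1\mu_2)$. ∎

Maron et al. (2019, proof of Theorem 2) show that $A_n$-invariant networks of order at most $(n-2)/2$ are $S_n$-invariant, at any depth. For $n\ge4$, the optimal worst-case order is therefore exactly $\lfloor n/2\rfloor$. So tensor layers can require $n^{\lfloor n/2\rfloor}$ units per channel, however many layers there are. To do better we must adapt the chain in Theorem 3.1 to the group.

## 4. Decomposition of Permutation Groups

The layers in Theorem 3.1 are small when the groups $K[B]$ are large. For a badly chosen partition all of them can be trivial, even when $K$ is huge. This section provides good partitions.

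Besides textbook facts, we use one result (Praeger & Saxl, 1980): *a primitive group of degree $m$ that does not contain $A_m$ has order less than $4^m$.*

### 4.1 Groups with an Alternating Quotient

The first lemma is standard. Its second part is an easy relative of the unaffected stabilizer lemma of Babai (2016).

**Lemma 4.1.** *Let $N$ be a finite permutation group and $\phi:N\to S_m$ a homomorphism, with $m\ge5$. Call a subgroup full if its image contains $A_m$, and assume $N$ is full.*

1. *Every normal subgroup not contained in $\ker\phi$ is full. An intersection of full normal subgroups is full.*
2. *The subgroup fixing pointwise all $N$-orbits of size less than $m$ is full.*

*Proof.* Every nontrivial normal subgroup of $A_m$ or $S_m$ contains $A_m$. If $N_1,N_2$ are full and normal, then $[N_1,N_2]\le N_1\cap N_2$ is full, because $A_m$ is perfect. This proves (1). The kernel of the action on an orbit of size less than $m$ has index at most $(m-1)!<m!/2$. It is thus not contained in $\ker\phi$, and (2) follows from (1). ∎

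**Lemma 4.2.** *Let $H$ preserve a partition of its domain into $m\ge3$ cells of size $a$. If $T\trianglelefteq H$ induces at least $A_m$ on the cells, then $|H:T|\le2\cdot a!$.*

*Proof.* For a set $S$ of cells, let $N_S$ consist of the elements of $H$ that stabilize every cell and fix the cells in $S$ pointwise. It is normal in $N_\emptyset$. The groups $N_S$ with $|S|=s$ are conjugate under $T$. They therefore have the same order $\kappa_s$ and the same image $J_s$ in $H/T$. Put $d_s=\kappa_s/\kappa_{s+1}$ for $s<m$, and note that $d_0\le a!$ and $\kappa_m=1$.

For $s\le m-2$, take distinct cells $i,j\notin S$. The subgroup $N_{S\cup\{i\}}N_{S\cup\{j\}}$ has order $\kappa_{s+1}^2/\kappa_{s+2}$, so its index in $N_S$ is $d_s/d_{s+1}$. Its image is $J_{s+1}$, whence $|J_s:J_{s+1}|\le d_s/d_{s+1}$. Also $|J_{m-1}|\le d_{m-1}$. Multiplying these inequalities gives $|J_0|\le d_0\le a!$. Finally, $|H:N_\emptyset T|\le2$. ∎

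### 4.2 Decomposition into Cell Groups

A *cell group* is a permutation group that preserves a partition of its support into $m\ge7$ cells of size $a$, with $a^3\le m$, and induces at least $A_m$ on these cells.

**Theorem 4.3.** *A group $G\le S_n$ that moves at most $u$ points has a subgroup of index at most $2^{8u}$ that is a direct product, possibly empty, of cell groups with disjoint supports.*

*Proof.* We descend through kernels of actions on blocks, as in Luks (1982), and pay for each step with the potential

$$\Phi(G)=\sum_{O\text{ an orbit of }G}\big(|O|-\sqrt{|O|}\big)\le u .$$

We prove the bound $2^{8\Phi(G)}$ by induction on $|G|$. It is clear for the trivial group.

On each nontrivial orbit $O$, choose a system of $m_O\ge2$ blocks that $G$ permutes primitively. Let $N_O$ be the kernel of this action. Since the square root is subadditive, passing to a subgroup never increases the contribution of the points of an orbit to $\Phi$. If the subgroup stabilizes every block in $O$, that contribution drops by at least

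$$(\sqrt{m_O}-1)\sqrt{|O|}. \tag{2}$$

*Case 1: $|G:N_O|\le4^{m_O}$ for some $O$.* By (2), $\Phi(G)-\Phi(N_O)\ge m_O-\sqrt{m_O}\ge m_O/4$. Apply induction to $N_O$.

Suppose Case 1 fails. By Praeger–Saxl, and since $m!\le4^m$ for $m\le6$, each of the primitive groups is $A_{m_O}$ or $S_{m_O}$ with $m_O\ge7$. Call the union $\Omega$ of all orbits with the same kernel $N_\Omega$ a *cluster*. These orbits have the same number $m$ of blocks. For $m\ge7$, all automorphisms of $A_m$ and $S_m$ come from conjugation in $S_m$. We can therefore number the blocks in each of these orbits so that $G$ permutes the numbers in the same way. Merging blocks with equal numbers divides $\Omega$ into $m$ cells of some size $a$.

*Case 2: some cluster has $a^3>m$.* Summing (2) over its orbits gives

$$\Phi(G)-\Phi(N_\Omega)\ge(\sqrt m-1)\sqrt{am}\ge\tfrac12m^{7/6}.$$

Also $\log_2|G:N_\Omega|\le m\log_2m\le4m^{7/6}$. Apply induction to $N_\Omega$.

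*Case 3: every cluster has $a^3\le m$.* Take a cluster $\Omega$ with the largest $m$, and let $\phi$ be the action on its cells. For another cluster $\Omega'$ we have $N_{\Omega'}\not\le N_\Omega$. Otherwise $N_\Omega/N_{\Omega'}$ would be a nontrivial normal subgroup of index greater than $2$ in an alternating or symmetric group of degree at least $7$.

By Lemma 4.1(1), $N=\bigcap_{\Omega'\ne\Omega}N_{\Omega'}$ is full, where the empty intersection is $G$. Its nontrivial orbits outside $\Omega$ lie in cells of other clusters, so they have fewer than $m$ points. By Lemma 4.1(2) applied to $N$, the group $T=G[\Omega]$ is full. Thus $T$ is a cell group. Lemma 4.2 gives

$$|G:T\times G[\Omega^c]|=|G^\Omega:T|\le2\cdot a!\le2^{2|\Omega|}.$$

Since $\Phi(G)-\Phi(G[\Omega^c])\ge|\Omega|/4$, we finish by applying induction to $G[\Omega^c]$ and adjoining the factor $T$. ∎

### 4.3 Alternating Classes

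An *alternating class* of $G$ is a maximal set $C$ with $|C|\ge3$ and $\mathrm{Alt}(C)\le G$. Pago (2023) uses a similar notion for symmetric circuits. The alternating groups on two intersecting sets of size at least $3$ generate the alternating group on their union. Hence the classes are disjoint, and $G$ permutes them.

Without large classes, cutting a set $B$ into $q$ parts costs roughly $q^{|B|/2}$, compared with $q^{|B|}$ for an alternating group. This saving will absorb the exponential loss in Theorem 4.3.

**Lemma 4.4.** *Let $G\le S_n$ be supported in a set $U$ of size $u$, with no alternating class of size at least $\sqrt n$. Then $U$ can be linearly ordered so that, whenever an interval $B$ is divided into at most $q$ intervals $B_j$,*

$$\Big|G:G[U\setminus B]\times\prod_jG[B_j]\Big|\le2^{9u}\,q^{|B|/2}\,n^{14(q+1)\sqrt n}.$$

*Proof.* Take the cell groups from Theorem 4.3. Order $U$ so that each of their supports and each of their cells is an interval. The sets $B_j$, together with the portions of $U$ to the left and right of $B$, form at most $q+2$ intervals, which we call *pieces*.

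Consider one factor $T$, whose support $\Omega$ has $m$ cells of size $a$ and meets $p$ pieces. Let $T^*=\prod_IT[I]$, where $I$ runs over the pieces. If $p=1$ then $T^*=T$. For $p\ge2$ we claim

$$|T:T^*|\le2^{|\Omega|}\,q^{|B\cap\Omega|/2}\,n^{7p\sqrt n}. \tag{3}$$

There are at most $q+1$ boundaries between pieces, so the values $p\ge2$ sum to at most $2(q+1)$. Multiplying (3) over these factors, and by $2^{8u}$, then proves the lemma.

If $a=1$, then $\Omega$ lies in an alternating class. So $|T|\le n^{\sqrt n}$, and (3) holds.

Let $a\ge2$, and note that $a^2\le\sqrt n$ because $a^4\le am\le n$. For each piece containing at least $a+4$ whole cells of $T$, call the union of these cells a *core*. Let $E$ be the rest of $\Omega$. Each piece meets at most two cells that it does not contain. Hence $|E|\le p(a+5)a\le6p\sqrt n$.

Let $H\le T$ be the subgroup stabilizing every core. Its index is the number of images of the tuple of cores. To specify an image, first say for each cell whether it lies in the image of the core left of $B$, of the core right of $B$, of a core inside $B$, or of none. Then name the core for each cell of the third kind. This gives

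$$|T:H|\le4^mq^{|B\cap\Omega|/a}\le2^{|\Omega|}q^{|B\cap\Omega|/2}.$$

Fix a core $Q$. The subgroup of $T$ stabilizing every cell outside $Q$ induces at least the alternating group on the cells of $Q$. Its orbits outside $Q$ have at most $a$ points. By Lemma 4.1(2), $T[Q]$ also induces at least this alternating group. As $T[Q]\trianglelefteq H$, Lemma 4.2 gives $|H^Q|\le2\cdot a!\,|T[Q]|\le n^{\sqrt n}|T[Q]|$. Therefore

$$|H|\le|E|!\prod_Q|H^Q|\le n^{7p\sqrt n}\,|T^*|,$$

which proves (3). ∎

For the lower bound we need to know that every point outside the large classes contributes to the index of a group.

**Lemma 4.5.** *Let $n$ be sufficiently large, $H\le S_n$, and $n^{0.9}\le k\le n$. If exactly $u$ points lie in no alternating class of $H$ of size at least $k$, then*

$$|S_n:H|\ge(n/k)^u\,n^{-3\sqrt n}.$$

*Proof.* Let $U_0$ be the set of points in no class at all. Bounding separately the actions on the large classes and on the remaining classes gives

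$$|H|\le(n-u)!\cdot\prod_{|C|<k}\big(n\cdot|C|!\big)\cdot|H[U_0]|.$$

The group $H[U_0]$ contains no 3-cycle. We bound it by Bochert's classical argument (see Dixon & Mortimer, 1996). Let $S\subseteq U_0$ be a smallest set whose pointwise stabilizer in this group is trivial. If $|S|>|U_0|/2$, some $g\ne1$ fixes $U_0\setminus S$ pointwise. Pick $i\in S$ moved by $g$. Some $g'\ne1$ fixes $S\setminus\{i\}$ pointwise, and it must move $i$. The supports of $g$ and $g'$ meet exactly in $i$, so their commutator is a 3-cycle, a contradiction. Hence $|H[U_0]|\le n^{|U_0|/2}\le(k/e)^{|U_0|}$.

For a class of size $3\le c<\sqrt n$, we have $n\cdot c!\le n^{5c/6}\le(k/e)^c$. For $\sqrt n\le c<k$, we have $n\cdot c!\le nec\,(c/e)^c\le n^3(k/e)^c$, and there are at most $\sqrt n$ such classes. Thus $|H|\le(n-u)!\,(k/e)^un^{3\sqrt n}$. The lemma follows from $n!/(n-u)!\ge(n!)^{u/n}\ge(n/e)^u$. ∎

## 5. Universality at a Given Depth

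Fix $L\ge2$, and let $\rho$ and $t_j$ be as in (1). The sequence $t_j$ increases, so $\rho^\rho\le n$. All finite towers with base $\sqrt2$ are below $2$. Consequently

$$\sqrt2<\rho\le\max(2,\log_2n). \tag{4}$$

Implied constants in the next two proofs are absolute.

### 5.1 The Upper Bound

**Theorem 5.1.** *For every $G\le S_n$ and every output $G$-set $Y$, there is a universal architecture with $L$ hidden layers, each of size at most $|Y|(\rho+c_0)^n$.*

*Proof.* Put $\beta=\lceil\rho\rceil+2^{18}$, which is $O(\log n)$ by (4). Write $\lesssim$ for inequality up to a factor $\exp(O(\sqrt n\log^2n))$. For each $K\le S_n$ we construct a chain with

$$|K:K_{\ell,B}|\lesssim\beta^n\qquad\text{for all }1\le\ell\le L,\ B\in P_\ell. \tag{5}$$

This is enough. Let $X_\ell$ be the disjoint union of the coset spaces $G/K_{\ell,B}$ required by Theorem 3.1. The indices $|G:G_y|$ sum to $|Y|$ over the output orbits, and each partition has at most $n$ parts. Hence

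$$(|X_\ell|/|Y|)^{1/n}\le\beta\exp\big(O(n^{-1/2}\log^2n)\big)=\beta+O(1).$$

*Numbers of parts.* Set $r_{L-1}=\beta$. For $\ell=L-1,\dots,2$, define the positive integers

$$q_\ell=\min\Big\{\Big\lfloor\frac{\beta^{r_\ell}}{3r_\ell}\Big\rfloor,\ \lceil\log_2n\rceil\Big\},\qquad r_{\ell-1}=q_\ell r_\ell .$$

We claim that $r_\ell\ge\min(t_{L-\ell}+1,\log_2n)$ for $1\le\ell<L$. This holds for $\ell=L-1$. It passes from $\ell$ to $\ell-1$ at once if $r_\ell$ or $q_\ell$ is at least $\log_2n$. Otherwise,

$$r_{\ell-1}\ge\beta^{r_\ell}/6\ge2\rho^{\,t_{L-\ell}}\ge t_{L-\ell+1}+1 .$$

Since $n=\rho^{\,t_{L-1}}$, the claim gives

$$n^{1/r_1}\le\max(\rho,2)\le\beta. \tag{6}$$

*The chain.* Let $\Lambda$ be the union of the alternating classes of $K$ of size at least $\sqrt n$, and let $A$ be the product of their alternating groups. Put $U=\Lambda^c$ and $u=|U|$. There are at most $\sqrt n$ such classes, so

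$$|K:A\times K[U]|=|K^\Lambda:A|\le(2\sqrt n)^{\sqrt n}\lesssim1 .$$

For any partition of $\Lambda$ into $p$ parts $I$, we also have

$$\Big|A:\prod_IA[I]\Big|\le2^{p\sqrt n}\,\frac{|\Lambda|!}{\prod_I|I|!}. \tag{7}$$

Indeed, the subgroup of $A$ stabilizing every part has index at most the multinomial coefficient. It lies in $\prod_{C,I}\mathrm{Sym}(C\cap I)$, while $\prod_IA[I]$ contains $\prod_{C,I}\mathrm{Alt}(C\cap I)$.

Order $\Lambda$ arbitrarily. Order $U$ by applying Lemma 4.4 to $K[U]$, which has no class of size at least $\sqrt n$. For $1\le\ell<L$, form $P_\ell$ by cutting each $V\in\{\Lambda,U\}$ after the positions $\lfloor j|V|/r_\ell\rfloor$ for $0<j<r_\ell$, and discarding empty parts. These partitions are nested. Each part of $P_\ell$ has at most $n/r_\ell+1$ points and, if $\ell\ge2$, at most $q_\ell$ children.

We now check (5) layer by layer.

*First layer.* Here $K_{1,B}$ is the pointwise stabilizer of $B$. By (6), its index is at most $n^{|B|}\le n\beta^n$.

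*Layers $2\le\ell<L$.* Write $r=r_\ell$, $q=q_\ell$ and $k=|B|$. Then $k-1\le n/r$, $3rq\le\beta^r$ and $q=O(\log n)$.

If $B\subseteq U$, then $K_{\ell,B}\ge A$. Lemma 4.4 gives

$$|K:K_{\ell,B}|\lesssim2^{9n}q^{k/2}\le q\,(2^9\sqrt\beta)^n\lesssim\beta^n .$$

If $B\subseteq\Lambda$, then $K_{\ell,B}\ge K[U]$. Apply (7) to $\Lambda\setminus B$ and the children of $B$. Since $\binom nk\le n\binom n{k-1}\le n\,r^{k-1}(1+1/r)^n$, we obtain

$$|K:K_{\ell,B}|\lesssim\binom nkq^k\le nq\,(erq)^{n/r}\lesssim\beta^n .$$

*Last layer.* The children of $[n]$ divide each of $\Lambda$ and $U$ into at most $\beta$ parts. By (7), and by Lemma 4.4 with $B=U$,

$$|K:K_{L,[n]}|\lesssim\beta^{n-u}(2^9\sqrt\beta)^u\le\beta^n .$$

This proves (5). ∎

### 5.2 The Lower Bound

Like Maron et al. (2019), we show that a small $A_n$-invariant network cannot detect odd permutations. Here the hidden $A_n$-sets are arbitrary, and only the size of each orbit is restricted.

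**Theorem 5.2.** *There is a sequence $\varepsilon_n=O((\log\log n)^2/\log n)$ such that the following holds for all sufficiently large $n$, all $L\ge2$ and every activation function. If every hidden orbit of an $A_n$-invariant MLP with $L$ hidden layers has fewer than $(\rho-\varepsilon_n)^n$ units, then its output is $S_n$-invariant.*

*Proof.* We use the following observation.

($*$) Suppose $z$ is $\mathrm{Alt}(C)$-invariant and is a linear combination of functions, each invariant under some transposition in $\mathrm{Sym}(C)$. Then $z$ is $\mathrm{Sym}(C)$-invariant.

Indeed, each of these functions $f$ satisfies $R_{\mathrm{Alt}(C)}f=R_{\mathrm{Sym}(C)}f$. Hence $z=R_{\mathrm{Alt}(C)}z=R_{\mathrm{Sym}(C)}z$.

Put $k_\ell=n/t_{L-\ell}$. Then $1=k_0<k_1<\dots<k_L=n$, and

$$(n/k_{\ell-1})^{k_\ell}=\rho^n. \tag{8}$$

By (4), the ratio $k_1/n=\ln\rho/\ln n$ lies between $1/(2\log_2n)$ and $O(\log\log n/\log n)$.

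Call layer $\ell$ *blind* if, for every activation $f$ in that layer and every $B\subseteq[n]$ with $|B|\ge k_\ell$, some transposition in $\mathrm{Sym}(B)$ leaves $f$ invariant. If layer $L$ is blind, then ($*$) with $C=[n]$ shows that the output is $S_n$-invariant.

Otherwise, let $\ell$ be the first hidden layer that is not blind. Let this be witnessed by a set $B$ and an activation at a unit $h$, whose stabilizer is $H\le A_n$. We show that the orbit of $h$ is large.

If $\ell=1$, the weights of this activation are distinct on $B$. They are constant on the orbits of $H$, so $H$ has at least $b=\lceil k_1\rceil$ orbits on $[n]$. Thus $|H|\le(n-b+1)!$, and (8) gives

$$|A_n:H|\ge\tfrac12(n-k_1)^{k_1-1}\ge\frac{\rho^n}{2n}\,e^{-2k_1^2/n}.$$

If $\ell\ge2$, put $k=k_{\ell-1}\ge n/(2\log_2n)$. Let $C$ be an alternating class of $H$ with $|C|\ge k$. The pre-activation at $h$ is $\mathrm{Alt}(C)$-invariant, and layer $\ell-1$ is blind. By ($*$), the activation at $h$ is $\mathrm{Sym}(C)$-invariant. Therefore $|B\cap C|\le1$.

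There are at most $n/k\le2\log_2n$ such classes, so at least $k_\ell-2\log_2n$ points lie outside them. Lemma 4.5 and (8) give

$$|A_n:H|\ge\tfrac12\,\rho^n\,(2\log_2n)^{-2\log_2n}\,n^{-3\sqrt n}.$$

In both cases the orbit has at least $(\rho e^{-\delta_n})^n$ units, where $\delta_n=O((\log\log n/\log n)^2)$ does not depend on $L$. By (4), we may take $\varepsilon_n=\delta_n\log_2n$. ∎

The Vandermonde polynomial $\prod_{i<j}(x_i-x_j)$ is $A_n$-invariant and is not a limit of $S_n$-invariant functions. So Theorem 5.2 bounds $s_L(A_n)$ from below. For the finitely many remaining $n$, we enlarge $\varepsilon_n$ using (4). Together with Proposition 3.2 and Theorem 5.1, this proves the Main Theorem.

### 5.3 Consequences

Write $\ln^{(j)}$ for the $j$-fold iterated logarithm, and $\log^*n$ for the least height of a tower of twos that reaches $n$.

**Corollary 5.3.** *For each fixed $L\ge2$,*

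$$s_L(n)^{1/n}\sim\frac{\ln^{(L-1)}n}{\ln^{(L)}n}.$$

*In particular, $s_L(n)/s_{L+1}(n)$ grows faster than any exponential in $n$. For each fixed $c\ge c_0+2$, the least $L$ with $s_L(n)\le c^n$ is $\log^*n+O_c(1)$.*

*Proof.* For fixed $L$ we have $\rho\to\infty$. Taking $L-1$ logarithms in (1) gives $\ln^{(L-1)}n\sim\rho\ln\rho$, and the first two claims follow.

For the last claim, let $n$ be large. If $L\ge\log^*n$, then $\rho\le2$, so $s_L(n)\le c^n$. Conversely, $s_L(n)\le c^n$ forces $L\ge2$ and $\rho\le c+1$. Then $n$ is at most a tower of $L$ copies of $c+1$, so $\log^*n\le L+O_c(1)$. ∎

**Example (Universal approximation for $A_{20}$).** The saving is already visible at small degree. By Proposition 3.2, one hidden layer needs $20!/2\approx1.2\times10^{18}$ units per channel. Tensor layers need order $10$ at any depth, which means about $10^{13}$ units.

Now apply Theorem 3.1 with $L=2$ and parts of sizes $7,7,6$. The first layer consists of the tuples of $6$ or $7$ distinct indices and has $418{,}608{,}000$ units. The second is $A_{20}/(A_7\times A_7\times A_6)$ and has $532{,}097{,}280$ units. This architecture is a universal $A_{20}$-invariant approximator.

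## References

- Babai, L. Graph isomorphism in quasipolynomial time. *STOC*, 2016.
- Clausen, M. Fast generalized Fourier transforms. *Theoretical Computer Science* 67, 1989.
- Dawar, A., Dwivedi, P., Pago, B., and Seppelt, T. Depth hierarchies for symmetric algebraic circuits. arXiv:2611.23541, 2026.
- Dawar, A. and Wilsenach, G. Lower bounds for symmetric circuits for the determinant. arXiv:2107.10986, 2021.
- Dixon, J. D. and Mortimer, B. *Permutation Groups*. Springer, 1996.
- Leshno, M., Lin, V. Ya., Pinkus, A., and Schocken, S. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 861–867, 1993.
- Luks, E. M. Isomorphism of graphs of bounded valence can be tested in polynomial time. *Journal of Computer and System Sciences* 25, 1982.
- Maron, H., Fetaya, E., Segol, N., and Lipman, Y. On the universality of invariant networks. *ICML*, 2019.
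- Pacini, M., Santin, G., Lepri, B., and Trivedi, S. On universality classes of equivariant networks. arXiv:2506.02293, 2025a.
- Pacini, M., Petrache, M., Lepri, B., Trivedi, S., and Walters, R. On universality of deep equivariant networks. arXiv:2510.15814, 2025b.
- Pago, B. Lower bounds for Choiceless Polynomial Time via symmetric XOR-circuits. arXiv:2302.05426, 2023.
- Pál, A. A 2-closed permutation group with nonuniversal first-order invariant networks. arXiv:2612.49868, 2026.
- Praeger, C. E. and Saxl, J. On the orders of primitive permutation groups. *Bulletin of the London Mathematical Society* 12, 303–307, 1980.
- Ravanbakhsh, S. Universal equivariant multilayer perceptrons. *ICML*, 2020.
- Segol, N. and Lipman, Y. On universal equivariant set networks. *ICLR*, 2020.
- Yarotsky, D. Universal approximations of invariant maps by neural networks. arXiv:1804.10306, 2018.
- Zaheer, M., Kottur, S., Ravanbakhsh, S., Póczos, B., Salakhutdinov, R., and Smola, A. Deep sets. *NeurIPS*, 2017.
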